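# Generating Conjunctions of Paths, Cuts and Cycles in Several Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ graphs whose edges are labeled by the same set, we consider generating all minimal sets of labels that contain an $s$–$t$ path in every graph. Boros, Elbassioni, Gurvich and Makino showed that this problem and its analogue for cycles are NP-hard when $n$ is part of the input. They left both open for bounded $n$, even for $n=2$. We solve the path problem, directed or undirected, in incremental polynomial time for every fixed $n$, with exponent $O(n)$. Under the Exponential Time Hypothesis, the exponent of the number of outputs must grow linearly with $n$.

The algorithm extends to any number of path, cut, unit-capacity flow and matroid intersection requirements, provided that each label occurs in a bounded number of them, and once in each. In particular, it generates the minimal Steiner networks of a digraph for a fixed number of terminal pairs with arbitrary connectivity demands. For cycles, we give an incremental polynomial algorithm for any fixed number of undirected graphs, and we prove NP-hardness for two directed graphs.

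## 1. Introduction

**1.1. Monotone generation.** Let $W$ be a set of $m$ elements and let $\pi:2^W\to\{0,1\}$ be a monotone property that can be evaluated in polynomial time. We write $\mathrm{Min}(\pi)$ for the family of minimal sets satisfying $\pi$. Following [2], we study two problems.

- $\mathrm{Dec}(\pi,\mathcal X)$: given $\mathcal X\subseteq \mathrm{Min}(\pi)$, decide whether $\mathcal X=\mathrm{Min}(\pi)$.
- $\mathrm{IncGen}(\pi,\mathcal X)$: given $\mathcal X\subseteq \mathrm{Min}(\pi)$, find a member of $\mathrm{Min}(\pi)\setminus\mathcal X$, or report that $\mathcal X$ is complete.

Generation is *incremental polynomial* if IncGen can be solved in time polynomial in the input size and $|\mathcal X|$. It is called *NP-hard* if Dec is coNP-complete. In that case no algorithm runs in time polynomial in the input and the whole output, unless P = NP.

Throughout the paper,
$$N=|\mathcal X|,\qquad q=(m+1)(N+1).$$
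The notation $O^*(\cdot)$ hides a polynomial in the input size and $N$ whose degree is an absolute constant. Matroids are given by independence oracles. If $S$ satisfies $\pi$, then $\mu(S)$ denotes a member of $\mathrm{Min}(\pi)$ obtained from $S$ by greedy deletion. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ to $S+e$ and $S-e$.

**1.2. Conjunctions of paths.** Let $G$ be a digraph with two terminals $s,t$, in which some non-terminal nodes carry pairwise distinct labels from $W$. It defines two monotone properties of a set $X\subseteq W$.

- The *path property*: some $s$–$t$ path has all its labels in $X$.
- The *cut property*: every $s$–$t$ path has a label in $X$.

Labels on edges are a special case. A labeled arc is subdivided by a labeled node, and a labeled undirected edge is replaced by a labeled node joined in both directions to its two ends.

For one path property, generation is a routine exercise in backtracking. Boros, Elbassioni, Gurvich and Makino [2, Appendix A.2] examined what happens when several are combined. A disjunction of two path properties is NP-hard, and so is a conjunction of an unbounded number. The conjunction of a bounded number $n$ was left open, even for $n=2$, for directed and undirected paths and for directed and undirected cycles [2, Remark A.4].

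The standard approaches all fail on this problem.

- One cannot list the paths of one graph and then extend them. Let $C=\bigwedge_{j=1}^k(x_j\vee y_j)$ and $D=x_1\cdots x_k\vee y_1\cdots y_k$, and let $C',D'$ be copies on new variables. Both $C\wedge D'$ and $D\wedge C'$ are path properties with $2^{k+1}$ minimal sets, while their conjunction has four.
- The extension test needed by the flashlight method is NP-hard. So is deciding whether a path of one graph contains a path of another [2, §2.3.4 and Proposition A.5].
- The usual supergraph and projection methods remove an element $e$ from a known solution and list all minimal repairs. If $e$ joins $s$ to $t$ in every graph, this repair problem is the general problem again.

**1.3. Results.** Our main theorem answers the question for paths.

**Theorem 1.1.** *If $\pi$ is a conjunction of $n$ path properties, then $\mathrm{IncGen}(\pi,\mathcal X)$ can be solved in time $O^*(q^{3n})$.*

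The algorithm assembles a new solution from pieces of up to $3n$ known ones. A power of $N$ that grows with $n$ cannot be avoided under the Exponential Time Hypothesis (ETH).

**Theorem 1.2.** *Assume ETH. There is an $\varepsilon>0$ such that, for every fixed $n\ge2$, no algorithm generates $\mathrm{Min}(\pi)$ for all conjunctions $\pi$ of $n$ path properties in total time $m^{O(1)}|\mathrm{Min}(\pi)|^{\varepsilon n}$. This holds already for edge-labeled series-parallel graphs, directed or undirected. In particular, polynomial delay is impossible for $n\geq 1/\varepsilon$.*

Augmenting paths carry Theorem 1.1 over to much richer requirements. We consider two further kinds of properties.

- A *flow property* is given by an integer $k$ and a network with integer capacities, in which some arcs of capacity 1 carry pairwise distinct labels. A set $X$ satisfies it if the unlabeled arcs and the arcs with labels in $X$ admit an $s$–$t$ flow of value $k$.
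- An *intersection property* is given by an integer $k$ and two matroids on a set $W'\cup F$, where $W'\subseteq W$ and $F\cap W=\emptyset$. A set $X$ satisfies it if $(X\cap W')\cup F$ contains a common independent set of size $k$.

A property *uses* the elements that occur in it as labels or as members of $W'$.

**Theorem 1.3.** *Let $\pi$ be a conjunction of any number of path, cut, flow and intersection properties. If each element of $W$ is used by at most $r$ of them, then $\mathrm{IncGen}(\pi,\mathcal X)$ can be solved in time $O^*(q^{3r+2})$.*

**Corollary 1.4.** *For every fixed $r$, the following can be generated in incremental polynomial time.*

(i) *The minimal edge sets of a directed or undirected graph that contain $k_i$ edge-disjoint $s_i$–$t_i$ paths for each $i=1,\dots,r$. The demands $k_i$ are part of the input. The same holds for internally vertex-disjoint paths.*

(ii) *The prime implicants of a conjunction of monotone read-once formulas, each variable occurring in at most $r$ of the formulas.*

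For cycles, the answer depends on whether the graphs are directed.

**Theorem 1.5.**

(i) *Let $\pi(X)=1$ if and only if $X$ is dependent in each of $n$ matroids on $W$. Then $\mathrm{IncGen}(\pi,\mathcal X)$ can be solved in time $O^*(q^{2n})$. This covers the minimal label sets that contain a cycle in each of $n$ undirected graphs.*

(ii) *Generating the minimal label sets that contain a directed cycle in each of two digraphs is NP-hard.*

Theorems 1.1 and 1.5 settle all four versions of the question in [2]. Our algorithms store their output, so they do not run in polynomial space. We do not treat mixtures of cycle and path requirements, and we do not decide whether two path properties admit polynomial delay.

**1.4. Earlier work.** The known positive results on path conjunctions concern several terminal pairs in one graph. Undirected graphs are tractable for any number of pairs [10, 12], as are digraphs in which all pairs have a common source [12]. For two arbitrary pairs in a digraph, polynomial delay is achieved in [10]. For an unbounded number of pairs the directed problem is NP-hard [1]. Minimal vertex sets connecting a bounded number of terminals in an undirected graph are treated in [4].

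To our knowledge, Corollary 1.4(i) is new already for three pairs in a digraph with $k_i=1$. When all the formulas in Corollary 1.4(ii) are clauses, it reduces to the known tractability of dualizing hypergraphs of bounded degree [6].

Closing a list of solutions under an operation on several of its members is the classical way to generate the circuits of a matroid [9, 18]. Our algorithm has the same outline, but its correctness does not come from matroid axioms. Appendix A shows that the matroid analogue of Theorem 1.1 is NP-hard for $n=2$.

Theorem 1.2 adapts the sausage construction of [2]. Polynomial delay and incremental polynomial time were separated under ETH in [3], and related lower bounds for hypergraph transversals appear in [13, 15]. Other borrowed ingredients are credited where they are used.

## 2. The splicing method

In this section we prove Theorem 1.1. Let $\pi=\pi_1\wedge\dots\wedge\pi_n$, where $\pi_i$ is the path property of a digraph $G_i$.

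**2.1. Normal form.** Given a labeled digraph, add an arc $(x,y)$ whenever there is an $x$–$y$ path whose inner nodes are unlabeled non-terminals. Then delete the unlabeled non-terminals, all loops, and all arcs entering $s$ or leaving $t$. Finally, add an isolated node for each unused label. These steps change neither the path property nor the cut property.

We may therefore assume that every digraph has node set $W\cup\{s,t\}$, with no arc entering $s$ or leaving $t$. For a sequence of nodes $P$, let $W(P)$ be the set of its nodes that belong to $W$. We say that $P$ *lies in* a set $S\subseteq W$ if $W(P)\subseteq S$. Juxtaposition of sequences denotes concatenation. Paths are simple, while walks need not be.

**2.2. Heads, tails and connectors.** For every $X\in\mathcal X$ and every $i$, fix an $s$–$t$ path $Q_i(X)$ of $G_i$ that lies in $X$.

An *$i$-head* is the one-node path $(s)$, or a nonempty initial segment of some $Q_i(X)$ that does not contain $t$. An *$i$-tail* is the one-node path $(t)$, or a nonempty final segment of some $Q_i(X)$ that does not contain $s$. For each $i$ there are at most $1+mN$ heads and at most $1+mN$ tails.

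Suppose that an $i$-head $A_i$ and an $i$-tail $B_i$ have been chosen for every $i$, and put
$$K=\bigcup_{i=1}^n\bigl(W(A_i)\cup W(B_i)\bigr).\tag{2.1}$$
Let $T_i$ be the set of nodes of $K+t$ from which $t$ can be reached in $G_i$ by a path lying in $K$. An *$i$-gate* is a node from which $G_i$ has an arc to a node of $T_i$. By definition,
$$\text{every $i$-gate in $K$ belongs to $T_i$.}\tag{2.2}$$

An *$i$-connector* is a path of one of the following two types.

- **(C1)** An $i$-head whose last node is an $i$-gate.
- **(C2)** For an $i$-gate $v\in W$, a shortest path among the paths of $G_i$ that go from the last node of $A_i$ to $v$ and contain no $i$-gate other than $v$. We fix one such path for each $v$ for which one exists.

There are at most $1+mN+m\le q$ connectors for each $i$, and they can be listed in polynomial time. If $C_i$ is an $i$-connector, then $K\cup W(C_i)$ satisfies $\pi_i$. Indeed, one reaches a gate from $s$ along $C_i$, preceded by $A_i$ in case (C2), and then continues to $t$ inside $K$.

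**Algorithm 1.** The splicing method.

> SPLICE$(G_1,\dots,G_n,\mathcal X)$
>
> *Input:* Digraphs in normal form and a family $\mathcal X\subseteq\mathrm{Min}(\pi)$.
>
> *Output:* A member of $\mathrm{Min}(\pi)\setminus\mathcal X$, or "complete".
>
> 1. Fix the paths $Q_i(X)$.
> 2. For every choice of heads $A_1,\dots,A_n$ and tails $B_1,\dots,B_n$:
>    - compute $K$ by (2.1), and list the connectors;
>    - for every choice of connectors $C_1,\dots,C_n$, compute $X=\mu\bigl(K\cup W(C_1)\cup\dots\cup W(C_n)\bigr)$, and return $X$ if $X\notin\mathcal X$.
> 3. Return "complete".

The algorithm examines at most $q^{3n}$ sets, and any set it returns is a new member of $\mathrm{Min}(\pi)$. Theorem 1.1 thus follows from the next statement.

**Proposition 2.1.** *If $\mathcal X\ne\mathrm{Min}(\pi)$, then SPLICE returns a set.*

**2.3. Proof of Proposition 2.1.** Call a set *fresh* if it satisfies $\pi$ and contains no member of $\mathcal X$. Fresh sets exist because $\mathcal X\neq\mathrm{Min}(\pi)$. We will find a fresh set in which all heads, tails and connectors of one iteration lie.

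*2.3.1. An extremal fresh set.* For $S\subseteq W$, let $\delta_i(S)$ be the least $\ell\geq0$ such that $G_i$ has an $s$–$t$ walk $AUB$ lying in $S$, where $A$ is an $i$-head, $B$ is an $i$-tail, and $U$ is a sequence of $\ell$ nodes of $W$. If there is no such walk, let $\delta_i(S)=\infty$. Put
$$\Phi(S)=\sum_{i=1}^n\delta_i(S).$$

Since $(s)$ is a head and $(t)$ is a tail, $\Phi(S)$ is finite exactly when $S$ satisfies $\pi$. Enlarging $S$ cannot increase any $\delta_i(S)$. Also, $\delta_i(S)=0$ whenever some $Q_i(X)$ lies in $S$.

Choose a fresh set with the least value of $\Phi$, and enlarge it to an inclusion-wise maximal fresh set $M$. Then $M$ has the following two properties.

- **(M1)** Every $S\subseteq W$ with $\Phi(S)<\Phi(M)$ contains a member of $\mathcal X$.
- **(M2)** For every $g\in W\setminus M$, the set $M+g$ contains a member of $\mathcal X$.

For each $i$, fix a walk $A_iU_iB_i$ lying in $M$ that attains $\delta_i(M)=|U_i|$. From now on $K$, $T_i$, gates and connectors refer to these heads and tails. Note that $K\subseteq M$.

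**Lemma 2.2.** *Let $g\in W\setminus M$, and let $X\in\mathcal X$ be contained in $M+g$. Then, for every $i$, the path $Q_i(X)$ contains no node of $U_i$.*

*Proof.* Suppose that $u$ is a common node. Then $u\ne g$, since $u\in M$. As $g$ occurs at most once on $Q_i(X)$, either the initial segment ending at $u$ or the final segment starting at $u$ lies in $M$.

In the first case, follow that initial segment, then the part of $U_i$ after $u$, and then $B_i$. In the second case, follow $A_i$, then the part of $U_i$ before $u$, and then that final segment. Either walk shows that $\delta_i(M)<|U_i|$, a contradiction. ∎

*2.3.2. The connectors stay inside $M$.* The following lemma is the main step.

**Lemma 2.3.** *For every $i$, some $i$-connector lies in $M$.*

*Proof.* Fix $i$, and say "gate" for "$i$-gate". If an $i$-head lying in $M$ contains a gate, then truncating it at that gate gives a connector of type (C1). So we may assume that
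$$\text{no $i$-head lying in $M$ contains a gate.}\tag{2.3}$$

The first node of $B_i$ is in $T_i$, so its predecessor on the walk $A_iU_iB_i$ is a gate. By (2.3), $A_i$ contains no gate. Hence $U_i$ contains one, and in particular $\delta_i(M)>0$.

Let $v$ be the first gate on $U_i$, and write $U_i=U'U''$, where $U'$ ends at this occurrence of $v$. Let $a$ be the last node of $A_i$. The walk $aU'$ goes from $a$ to $v$ and meets no other gate. Therefore the connector $C$ of type (C2) for $v$ exists, and it has at most $|U'|$ nodes after $a$.

We claim that $C$ lies in $M$. Suppose not, and let $g$ be the last node of $C$ in $W\setminus M$. Since $a\in M+s$ and $v\in M$, the node $g$ is an inner node of $C$, so it is not a gate. Let $R$ be the part of $C$ after $g$. Then $R$ lies in $M$, its only gate is its last node $v$, and
$$|R|\le|U'|-1.\tag{2.4}$$

By (M2), some $X_0\in\mathcal X$ is contained in $M+g$. The path $Q_i(X_0)$ passes through $g$, for otherwise it would lie in $M$ and give $\delta_i(M)=0$. Let $H$ be its initial segment ending at $g$. Removing $g$ from $H$ leaves an $i$-head lying in $M$. By (2.3), and since $g$ is not a gate, $H$ contains no gate.

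Let $J=\{1,\dots,n\}\setminus\{i\}$. For $I\subseteq J$, define
$$S_I=K\cup W(H)\cup W(R)\cup W(U_i)\cup\bigcup_{j\in I}W(U_j).$$
All these sets are contained in $M+g$. We show, by downward induction on $|I|$, that
$$S_I\text{ contains a member of }\mathcal X.\tag{2.5}$$

Let $I\subseteq J$, and assume (2.5) for all larger subsets of $J$. For $I=J$ this assumption is empty. We compare $\Phi(S_I)$ with $\Phi(M)$ term by term.

- The walk $HRU''B_i$ lies in $S_I$, and $H$ is an $i$-head. By (2.4), $\delta_i(S_I)\le|R|+|U''|<\delta_i(M)$.
- For $j\in I$, the walk $A_jU_jB_j$ lies in $S_I$, so $\delta_j(S_I)\le\delta_j(M)$.
- For $j\in J\setminus I$, the set $S_{I+j}$ contains some $X\in\mathcal X$ by induction. By Lemma 2.2, $Q_j(X)$ avoids $U_j$, and hence it lies in $S_I$. Thus $\delta_j(S_I)=0$.

It follows that $\Phi(S_I)<\Phi(M)$, and (M1) gives (2.5).

Now take $X\in\mathcal X$ with $X\subseteq S_\emptyset$. By Lemma 2.2, the path $Q_i(X)$ avoids $U_i$, so it lies in
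$$\bigl(K\cup W(H)\cup W(R)\bigr)-v.$$
Let $y$ be its last node outside $T_i$. Such a node exists and differs from $t$, because $s\notin T_i$ and $t\in T_i$. Then $y$ is a gate, and $y\notin K$ by (2.2). So $y$ is a node of $H$ (possibly $s$), or a node of $R$ other than $v$. None of these nodes is a gate. This contradiction shows that $C$ lies in $M$. ∎

Consider the iteration of SPLICE with the heads $A_i$, the tails $B_i$, and the connectors given by Lemma 2.3. The set computed there is contained in the fresh set $M$, so it is not in $\mathcal X$. This proves Proposition 2.1 and Theorem 1.1. ∎

## 3. Cuts, flows and matroid intersection

We now prove Theorem 1.3 by reducing it to Theorem 1.1.

**3.1. Minors and probes.** For disjoint $S,D\subseteq W$, the *minor* $\pi^{S,D}$ is the monotone property
$$\pi^{S,D}(Y)=\pi(S\cup Y),\qquad Y\subseteq W\setminus(S\cup D).$$
A minor of a path property is a path property: erase the labels in $S$ and delete the nodes labeled by $D$. A minor of a cut property is a cut property: delete the nodes labeled by $S$ and erase the labels in $D$.

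To *probe* $(S,D)$ means to generate the sets $Y\in\mathrm{Min}(\pi^{S,D})$ one at a time and to compute $\mu(S\cup Y)$ for each. The probe *succeeds*, and stops, as soon as $\mu(S\cup Y)\notin\mathcal X$. It *fails* if this never happens.

**Lemma 3.1.**

(i) *A probe makes at most $N+1$ calls to IncGen for $\pi^{S,D}$, each with a list of at most $N$ sets.*

(ii) *If the probe fails, and $Z\subseteq W\setminus D$ satisfies $\pi$, then $S\cup Z$ contains a member of $\mathcal X$.*

*Proof.* Let $Y\in\mathrm{Min}(\pi^{S,D})$. The set $\mu(S\cup Y)\setminus S$ is contained in $Y$ and satisfies the minor, so it equals $Y$. Hence different sets $Y$ give different members of $\mathrm{Min}(\pi)$, which proves (i).

For (ii), the set $Z\setminus S$ satisfies the minor and so contains some $Y\in\mathrm{Min}(\pi^{S,D})$. Since the probe fails, $\mu(S\cup Y)\in\mathcal X$. ∎

The next lemma is the standard exchange argument of [11, 14].

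**Lemma 3.2.** *If $\emptyset\ne\mathcal X\ne\mathrm{Min}(\pi)$, then the probe $(X-e,\{e\})$ succeeds for some $X\in\mathcal X$ and $e\in X$.*

*Proof.* Let $Z\in\mathrm{Min}(\pi)\setminus\mathcal X$. Choose $X\in\mathcal X$ with $|X\setminus Z|$ least, and choose $e\in X\setminus Z$. If the probe failed, Lemma 3.1(ii) would give $X'\in\mathcal X$ with $X'\subseteq(X-e)\cup Z$. Then $|X'\setminus Z|<|X\setminus Z|$, a contradiction. ∎

**3.2. Adding a cut.** A cut property can be removed from any conjunction at polynomial cost. We move one node at a time across a cut, as is usual in cut generation, and measure progress toward a missing solution in the manner of proximity search [5].

**Lemma 3.3.** *Let $\pi=\kappa\wedge\psi$, where $\kappa$ is a cut property and $\psi$ is any monotone property. Given $\mathcal X\subseteq\mathrm{Min}(\pi)$, one can compute in polynomial time at most $q$ sets $S$ satisfying $\kappa$ such that, if $\mathcal X\ne\mathrm{Min}(\pi)$, one of the probes $(S,\emptyset)$ succeeds.*

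*Proof.* Let $G$ be the digraph of $\kappa$, in normal form. For $Y\subseteq W$, let $R(Y)$ be the set of nodes reachable from $s$ in $G-Y$. For a node set $A$, let $\partial A$ be the set of nodes outside $A$ that are entered by an arc from $A$. If $Y$ satisfies $\kappa$, then $t\notin R(Y)$ and $\partial R(Y)\subseteq Y$.

Consider the following sets $A$:
$$\{s\},\qquad R(X),\qquad R(X)+v\qquad\bigl(X\in\mathcal X,\ v\in\partial R(X)\bigr).$$
There are at most $1+N(m+1)\le q$ of them. For each one with $t\notin\partial A$ we take $S=\partial A$. This set satisfies $\kappa$, since $s\in A$ and $t\notin A$.

Suppose that all these probes fail and that $Z\in\mathrm{Min}(\pi)\setminus\mathcal X$. By Lemma 3.1(ii),
$$\partial A\cup Z\text{ contains a member of $\mathcal X$, for every listed $A$ with $t\notin\partial A$.}\tag{3.1}$$
Put $Z^+=Z\cup R(Z)$. This set does not contain $t$, and it contains every out-neighbor of a node of $R(Z)$. By (3.1) with $A=\{s\}$, some member of $\mathcal X$ is contained in $Z^+$. Among such members, choose $X$ with $|R(X\cup Z)|$ largest.

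If $\partial R(X)\subseteq Z$, then (3.1) puts a member of $\mathcal X$ inside $Z$, which is impossible. So $X$ has a node outside $Z$, and that node is in $R(Z)$. Follow a path to it from $s$ in $G-Z$, and let $v$ be the first node of $X$ on this path. Then $v\in R(Z)$, and the predecessor of $v$ is in $R(X\cup Z)\subseteq R(X)$. Thus $v\in\partial R(X)$.

Let $A=R(X)+v$. Every node of $\partial A$ belongs to $X$ or is an out-neighbor of $v$, so $\partial A\subseteq Z^+$. In particular $t\notin\partial A$, and (3.1) gives $X'\in\mathcal X$ with $X'\subseteq\partial A\cup Z\subseteq Z^+$.

The set $R(X\cup Z)+v$ is contained in $A$ and is disjoint from $Z$. It is therefore disjoint from $X'\cup Z$. All its nodes are reachable from $s$ inside it, so
$$R(X'\cup Z)\supseteq R(X\cup Z)+v.$$
Since $v\in X$, this contradicts the choice of $X$. ∎

**Corollary 3.4.** *For a conjunction of $p$ path properties and $c$ cut properties, IncGen can be solved in time $O^*(q^{3p+2c})$.*

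*Proof.* For the sets $S$ of Lemma 3.3, we have $\pi^{S,\emptyset}=\psi^{S,\emptyset}$. So one call reduces to at most $q(N+1)\le q^2$ calls with one cut property fewer, and neither $m$ nor $N$ increases. When no cut property remains, we apply Theorem 1.1. The empty conjunction has $\emptyset$ as its only minimal set. ∎

**3.3. Augmenting paths.** When a flow or intersection property is destroyed by the loss of one element, repairing it is a path problem.

**Lemma 3.5.** *Let $\sigma$ be a flow or intersection property, and suppose that $\sigma(X)=1$ and $\sigma(X-e)=0$. Then $\sigma^{X-e,\{e\}}$ is a path property, and a digraph for it can be found in polynomial time.*

*Proof.* Let $\sigma$ be a flow property. The arc labeled $e$ has capacity 1, so the network available to $X-e$ has an integer flow $f$ of value $k-1$. The set $(X-e)\cup Y$ satisfies $\sigma$ if and only if $f$ has an augmenting path in the network available to that set. The residual digraph of this network consists of the residual digraph for $X-e$ and the arcs labeled by $Y$. So we take the residual digraph for $X-e$, without labels, and add the arcs labeled by $W\setminus X$.

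Let $\sigma$ be an intersection property with matroids $M'$ and $M''$. Find a common independent set $I$ of size $k-1$ inside $(X-e)\cup F$. Form the exchange digraph on $W'\cup F\cup\{s,t\}$. For $x\in I$ and $y\in(W'\cup F)\setminus I$, it has

- the arc $(s,y)$ if $I+y$ is independent in $M'$, and the arc $(y,t)$ if $I+y$ is independent in $M''$;
- the arc $(x,y)$ if $I-x+y$ is independent in $M'$, and the arc $(y,x)$ if $I-x+y$ is independent in $M''$.

Let $I\subseteq Z\subseteq W'\cup F$. The subgraph induced by $Z\cup\{s,t\}$ is the exchange digraph of the two matroids restricted to $Z$. By the augmenting path theorem for matroid intersection [17, §41.2], it has an $s$–$t$ path if and only if $Z$ contains a common independent set larger than $I$. So we delete the node $e$, label each node of $W'\setminus X$ by itself, and leave the other nodes unlabeled. ∎

*Proof of Theorem 1.3.* If $\pi(W)=0$, there is nothing to generate. Otherwise, if $\mathcal X=\emptyset$, return $\mu(W)$. In the remaining case, run the at most $mN$ probes of Lemma 3.2. Together they make at most $q^2$ calls to IncGen for minors $\pi^{X-e,\{e\}}$.

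A conjunct satisfied by $X-e$ is identically true in this minor and can be dropped. Every other conjunct uses $e$, so at most $r$ remain. By §3.1 and Lemma 3.5, each of them becomes a path or cut property. By Corollary 3.4, each call takes time $O^*(q^{3r})$. ∎

*Proof of Corollary 1.4.* In (i), each terminal pair defines a flow property. An undirected edge $uv$ is represented by a labeled arc $(x,y)$ on two new nodes, together with unlabeled arcs $(u,x),(v,x),(y,u),(y,v)$. For vertex-disjoint paths, every vertex other than $s_i,t_i$ is split by an unlabeled arc of capacity 1.

In (ii), a monotone read-once formula is the path property of a series-parallel graph, with $\wedge$ as series and $\vee$ as parallel composition. ∎

## 4. Conjunctions of cycles

**4.1. Undirected cycles.** Here a comparison of ranks shows that one of the matroids has few circuits.

*Proof of Theorem 1.5(i).* Let $M_1,\dots,M_n$ be the matroids, numbered so that $M_1$ has the largest rank. The circuits of a matroid can be generated in incremental polynomial time from an independence oracle [9, 18]. Generate circuits of $M_1$ until they are exhausted or $N+1$ have been found.

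Given a circuit $C$ of $M_1$, pick $e\in C$ and extend $C-e$ to a basis $B$ of $M_1$. The size of $B+e$ exceeds the rank of every $M_i$, so $B+e$ satisfies $\pi$. Its only $M_1$-circuit is $C$. Hence $C$ is also the only $M_1$-circuit in $\mu(B+e)$. Thus $N+1$ circuits yield $N+1$ different members of $\mathrm{Min}(\pi)$, one of which is new.

Otherwise we have all circuits of $M_1$, and there are at most $N$ of them. Probe $(C,\emptyset)$ for each. A missing solution $Z$ contains some circuit $C$, and by Lemma 3.1(ii) the corresponding probe cannot fail.

A set $Y$ satisfies $\pi^{C,\emptyset}$ if and only if it is dependent in $M_i/C$ for every $i$ such that $C$ is independent in $M_i$. This is an instance with at most $n-1$ matroids. The recursion therefore has depth at most $n$ and branching at most $N(N+1)\le q^2$. ∎

**4.2. Directed cycles.** In the following reduction, the second digraph forces a set of arcs of the first into every solution.

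*Proof of Theorem 1.5(ii).* A missing solution certifies that a list is incomplete, so Dec is in coNP.

Consider a CNF with nonempty clauses $c_1,\dots,c_k$, where $k\ge2$, and let $O$ be its set of literal occurrences. Let $F$ be the set of ordered pairs $(a,b)$ of occurrences such that

- $a\in c_j$ and $b\in c_{j+1}$ for some $j$, with indices taken modulo $k$; or
- $a$ and $b$ are occurrences of complementary literals.

Put $W=O\cup F$. For each $a\in O$, the digraph $G_1$ has two nodes $a',a''$ and an arc $(a',a'')$ labeled $a$. For each $(a,b)\in F$, it has an arc $(a'',b')$ labeled $(a,b)$. The digraph $G_2$ consists of one directed cycle labeled by $F$ and a disjoint directed path labeled by $O$.

The sets containing a directed cycle in both digraphs are exactly the sets $F\cup Y$ such that $Y\subseteq O$ contains the nodes of a directed cycle of the digraph $(O,F)$. This digraph has no loops. Hence $F\cup\{a,b\}$ is a minimal solution for every complementary pair $a,b$. Let $\mathcal X$ be the list of these solutions.

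If $Y$ has no complementary pair, then it induces only arcs of the first kind. It then contains a cycle if and only if it meets every clause. So $\mathcal X$ is incomplete if and only if the CNF is satisfiable. ∎

## 5. The exponent must grow with the number of graphs

We cut the two sausages of [2, Appendix A.2] into $n$ short pieces. Each graph receives one piece, together with a bypass for every conflict that does not involve that piece.

*Proof of Theorem 1.2.* By ETH and the sparsification lemma [7, 8], there is a rational $c>0$ such that satisfiability of 3-CNFs with $k$ clauses cannot be decided in time $O(2^{ck})$. Let $\varepsilon=c/13$ and fix $n\ge 2$.

Take a 3-CNF $\varphi$ with $k\geq n$ clauses. We may assume that every variable occurs with both signs. For each literal occurrence $o$, introduce two labels $x_o,y_o$, and call $\{x_o,y_o\}$ a *conflict*. Thus $m\le6k$. Associate with every variable $z$ and every clause $C$ the *gadgets*
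$$\Bigl(\bigwedge_{o\text{ an occurrence of }z}x_o\Bigr)\vee\Bigl(\bigwedge_{o\text{ an occurrence of }\bar z}x_o\Bigr)\qquad\text{and}\qquad\bigvee_{o\in C}y_o .$$
There are at most $4k$ gadgets. They use pairwise disjoint sets of labels, and each has at most three minimal satisfying sets.

Some set without a conflict satisfies all gadgets if and only if $\varphi$ is satisfiable. Indeed, given a satisfying assignment, take $x_o$ for every false occurrence and $y_o$ for every true one. Conversely, given such a set, choose a satisfied term in each variable gadget and make the corresponding literal false. Each clause has an occurrence $o$ with $y_o$ in the set. Then $x_o$ is not in the set, so $o$ is true.

Split the gadgets into $n$ nonempty groups of size at most $\lceil4k/n\rceil$. Let $W_i$ be the set of labels used by the $i$th group, and put
$$\pi_i=\Bigl(\bigwedge_{\gamma\text{ in group }i}\gamma\Bigr)\ \vee\bigvee_{o:\ x_o,y_o\notin W_i}(x_o\wedge y_o).$$
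This formula is read-once. So it is the path property of a series-parallel graph, either undirected or oriented from $s$ to $t$. It has at most $3^{\lceil4k/n\rceil}+3k\le 6k\cdot3^{4k/n}$ minimal satisfying sets.

Let $\pi=\pi_1\wedge\dots\wedge\pi_n$. A set without a conflict satisfies $\pi$ exactly when it satisfies all gadgets. Hence $\mathrm{Min}(\pi)$ has a member without a conflict if and only if $\varphi$ is satisfiable.

Now let $X\in\mathrm{Min}(\pi)$ contain a conflict, with $x_o\in W_i$ and $y_o\in W_j$. This conflict alone satisfies every $\pi_l$ with $l\notin\{i,j\}$. By minimality, $X=\{x_o,y_o\}\cup P\cup P'$ for some $P\in\mathrm{Min}(\pi_i)$ and $P'\in\mathrm{Min}(\pi_j)$. Consequently, if $\varphi$ is unsatisfiable, then
$$|\mathrm{Min}(\pi)|\le B:=108\,k^3\,3^{8k/n}.$$

Suppose that some algorithm generates $\mathrm{Min}(\pi)$ in time $m^{O(1)}|\mathrm{Min}(\pi)|^{\varepsilon n}$. Run it for the time that this bound allows for $B$ outputs. If it has not stopped, $\varphi$ is satisfiable. If it has stopped, search its output for a set without a conflict.

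Since $n$ is fixed and $3^8<2^{13}$, this decides satisfiability in time $k^{O(1)}3^{8\varepsilon k}=O(2^{ck})$, contrary to the choice of $c$. ∎

## Appendix A. Does Theorem 1.1 hold for matroids?

An edge set of an undirected graph contains an $s$–$t$ path exactly when it spans an added edge $st$ in the cycle matroid. In view of Theorem 1.5(i), one might expect Theorem 1.1 to hold for the property of spanning a given element in an arbitrary matroid. It does not, unless P = NP.

**Proposition A.1.** *Consider two matroids on $W+\tau$, each given by a polynomial-time independence test. Generating the minimal subsets of $W$ that span $\tau$ in both is NP-hard.*

*Proof.* We use spikes; see [16, §1.5]. Let $W=\{x_1,y_1,\dots,x_k,y_k\}$ with $k\ge3$. A *transversal* is a subset of $W$ with exactly one element from each pair $\{x_j,y_j\}$. Let $\mathcal C$ be a family of transversals, any two of which differ in at least two pairs. Then there is a matroid of rank $k$ on $W+\tau$ whose circuits are

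- the sets $\{\tau,x_j,y_j\}$,
- the unions of two pairs,
- the members of $\mathcal C$, and
- the sets of size $k+1$ containing none of the above.

In this matroid, $X\subseteq W$ spans $\tau$ if and only if $X$ contains a pair or a transversal outside $\mathcal C$.

Identify transversals with the truth assignments of a CNF $\varphi$ in $k$ variables. Let $\mathcal C_0$ and $\mathcal C_1$ consist of the falsifying assignments with an even and an odd number of true variables, respectively. Each family defines a matroid as above, and independence in it can be tested in polynomial time from $\varphi$.

The minimal sets spanning $\tau$ in both matroids are the $k$ pairs and the satisfying assignments. So the list of pairs is complete if and only if $\varphi$ is unsatisfiable. ∎
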